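# Sequential Linear Data Compression: What Can Be Gained by Updating the MOPED Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The MOPED algorithm replaces $N$ data by one weighted sum per parameter. If it is iterated, later weights depend on the sums already obtained. We ask how much Fisher information $k$ such sequential sums can keep at a given parameter value, whatever rule chooses the weights.

For Gaussian data whose mean and covariance depend on $M$ parameters, one update is enough: every sequential scheme is matched by $k$ sums with weights drawn in advance, followed by $M$ conditional MOPED sums. For one parameter we find the least loss in closed form, to within one sum, and the exact length of the shortest lossless scheme. A sequential scheme can remove a positive and a negative eigenvalue of the whitened covariance derivative with each sum, whereas Karhunen–Loève modes remove them singly. With $M$ parameters, fixed weights can require asymptotically $M+1$ times as many sums, and no larger factor is possible.

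For non-Gaussian noise we prove a limit. Suppose the pixels are independent, have bounded sensitivity to the parameters, and come from a smooth compact family of finite-variance densities whose logarithms have second derivative bounded below. Then no scheme with $o(N)$ sums improves on the Fisher matrix of MOPED by more than $o(N)$. This covers photon counts with Gaussian read-out noise, and Student $t$ noise of finite variance.

## 1 Introduction

Large datasets are often reduced to a few weighted sums before a model is fitted. Tegmark, Taylor & Heavens (1997, hereafter TTH) chose the weights to preserve Fisher information, and treated a Gaussian parameter which enters only the mean or only the covariance. Heavens, Jimenez & Lahav (2000, hereafter HJL) proved that $M$ sums preserve the whole Fisher matrix of $M$ parameters if the noise is Gaussian with known covariance. Their method is now called MOPED. Later work has mostly either kept the weights fixed (e.g. Heavens et al. 2017) or given up linearity (e.g. Alsing & Wandelt 2018). Pyne et al. (2026) give a review.

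HJL also suggest iterating: estimate the parameters from the sums, recompute the weights there, and sum again. Every stored number is then still a weighted sum, but the compression as a whole is no longer a linear map. HJL intended this as a cure for a poor fiducial model. We ask whether it can do more. *Can weights which respond to earlier sums recover information which fixed weights lose even when the fiducial model is correct?*

The main advance of this paper is an answer for arbitrary rules of updating. For Gaussian noise with parameter-dependent covariance, updating can help, and we characterise the best achievable loss to within $M$ sums. For independent, smooth, non-Gaussian pixels, it cannot help at leading order unless the number of sums is a finite fraction of the number of pixels.

Adaptive linear measurements have been studied for other purposes. They give essentially no advantage in linear problems with a known Gaussian measure (Traub, Wasilkowski & Woźniakowski 1988), and they do help in sparse recovery (Indyk, Price & Woodruff 2011). Liu, Chong & Scharf (2012) and Braun, Pokutta & Xie (2014) choose them to maximise mutual information with a signal. For non-Gaussian noise, the closest results known to us are the bounds of Johnson & Barron (2004), Artstein et al. (2004) and Johnson (2020). These show that the location Fisher information of one *fixed* sum of independent variables approaches its Gaussian value. Our bound allows many sums, general pixel models, and weights which depend on earlier sums in any measurable way.

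Section 2 defines sequential schemes and treats Gaussian data. Section 3 treats non-Gaussian noise. Section 4 applies the results to galaxy spectra, and Section 5 compares them with fixed compression. The longer proofs are in the appendix.

## 2 Method

Let $x\in\mathbb R^N$ have a density depending on $\theta\in\mathbb R^M$. We evaluate information at a point $\theta_0$, and all expectations are taken there. The model is assumed differentiable in quadratic mean at $\theta_0$, with score $S$. Any statistic $y$ then has score $\mathrm E[S\mid y]$ (Le Cam & Yang 1988). Its Fisher matrix and its loss are therefore

$$F[y]=\mathrm{Cov}\,\mathrm E[S\mid y],\qquad L=F[x]-F[y]=\mathrm E\,\mathrm{Cov}(S\mid y).\tag{1}$$

As in HJL, *lossless* means $L=0$. The weights may be designed using $\theta_0$, so our limits on the information apply even when the fiducial model is correct. We shift and whiten the data so that $x$ has mean zero and covariance $I$ at $\theta_0$.

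A *sequential scheme of length $k$* stores

$$y_t=b_t\cdot x,\qquad b_t=b_t(y_1,\dots,y_{t-1}),\qquad t=1,\dots,k,$$

where the rules $b_t$ are Borel functions. They may also use a stored random seed independent of the data; in proofs we condition on the seed. A scheme is *fixed* if its weights ignore the earlier sums. Running MOPED for $j$ rounds gives a sequential scheme of length $jM$.

Gram–Schmidt orthogonalisation does not change the information, and a redundant weight can be replaced by a new one without reducing it. We therefore take $k\le N$ and the $b_t$ orthonormal. Let $B(y)$ be the matrix with rows $b_t^\top$. Then $P=B^\top B$ and $Q=I-P$ project onto the retained and discarded directions, and both depend on $y$.

**Lemma 1.** *If $x$ has density $p$, then $y$ has density $\int_{H(y)}p$, where $H(y)=\{x:B(y)x=y\}$. Given $y$, the vector $x$ has density proportional to $p$ on $H(y)$.*

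*Proof.* By induction, the data vectors which produce $y_1,\dots,y_t$ form the affine subspace $H_t=\{x:b_s\cdot x=y_s,\ s\le t\}$. On $H_t$ the next weight is a constant unit vector parallel to $H_t$. Fubini's theorem gives $\int_{H_t}=\int dy_{t+1}\int_{H_{t+1}}$. Apply this $k$ times. ∎

So the likelihood may be computed as though the weights actually used had been fixed in advance. For Gaussian data it is, at every $\theta$, the normal density with mean $B\mu(\theta)$ and covariance $BC(\theta)B^\top$, evaluated at $y$. The weights need not be stored, since they can be recomputed from $y$.

### 2.1 Estimation of one parameter

For the rest of Section 2, let the data be Gaussian, with smooth mean $\mu$ and smooth positive definite covariance $C$. In terms of the unwhitened quantities, put

$$m=C^{-1/2}\mu_{,\theta},\qquad A=C^{-1/2}C_{,\theta}\,C^{-1/2}.$$

The score is $S=m\cdot x+\tfrac12(x^\top Ax-\operatorname{tr}A)$. By Lemma 1, given $y$, the vector $Px$ is known and $Qx$ is standard normal on the range of $Q$. Splitting $x=Px+Qx$ gives

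$$S=(\text{a function of }y)+v\cdot Qx+\tfrac12\left(x^\top QAQx-\operatorname{tr}QAQ\right),\qquad v=Q(m+APx).\tag{2}$$

The last two terms are conditionally uncorrelated. Hence every sequential scheme has loss

$$L=\mathrm E\left[\,|v|^2+\tfrac12\|QAQ\|^2\right],\tag{3}$$

where $\|\cdot\|$ is the Frobenius norm.

The first term in (3) can be removed by one further sum, because $v$ is known once $y$ is known. Choose a fixed projection $P_0$ of rank $k$, put $Q_0=I-P_0$, and store

$$\text{first }P_0x,\qquad\text{then }v\cdot x,\quad\text{where }v=Q_0(m+AP_0x).\tag{4}$$

We call this the *two-stage scheme*. Its last weight is the MOPED vector of the model conditioned on the first $k$ sums. All of (2) except the final term is now a function of the stored numbers. Conditional expectation minimises the mean square error, so

$$L\le\tfrac12\|Q_0AQ_0\|^2.\tag{5}$$

It remains to make $A$ small on the discarded subspace. This does not require that subspace to be spanned by eigenvectors, since positive and negative eigenvalues can be made to cancel.

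Let $\lambda_1^+\ge\lambda_2^+\ge\dots$ be the $n_+$ positive eigenvalues of $A$, and let $\lambda_1^-\ge\lambda_2^-\ge\dots$ be the moduli of the $n_-$ negative ones. Denote the orthonormal eigenvectors by $e_j^\pm$, and continue all lists with zeros. Define

$$\ell_k=\tfrac12\sum_{j>k}\left[(\lambda_j^+)^2+(\lambda_j^-)^2\right].$$

**Theorem 1.** *Consider Gaussian data with one parameter.*

*(i) For $1\le k\le N$, the infimum $L_k$ of the loss over sequential schemes of length $k$ satisfies*
$$\ell_k\le L_k\le\ell_{k-1}.$$
*The upper bound is met by the two-stage scheme whose first-stage weights are the non-zero vectors among*
$$\sqrt{\lambda_j^+}\,e_j^++\sqrt{\lambda_j^-}\,e_j^-,\qquad j<k.\tag{6}$$

*(ii) If $A$ is semidefinite and $m$ lies in its range, the shortest lossless scheme has length $\operatorname{rank}A$. In every other case it has length exactly $\max(n_+,n_-)+1$.*

The proof is in Appendix A1. As an illustration, take $n$ independent pairs of unit-variance pixels $(x_i,x_i')$ with common correlation $\theta$, and let $\theta_0=0$. The score is $\sum_ix_ix_i'$. A lossless fixed scheme needs all $2n$ numbers. A sequential scheme stores the $x_i$, then uses them as weights for the $x_i'$, and needs only $n+1$.

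### 2.2 Estimation of many parameters

Define $m_\alpha$ and $A_\alpha$ as above for each parameter, and put

$$v_\alpha=Q(m_\alpha+A_\alpha Px),\qquad\Lambda_{\alpha\beta}(Q)=\tfrac12\operatorname{tr}(QA_\alpha QA_\beta).$$

The two-stage scheme now stores $P_0x$ followed by the $M$ sums $v_\alpha\cdot x$, with $v_\alpha$ computed from $P_0$. We write $\preceq$ for the positive semidefinite order.

**Theorem 2.** *Consider Gaussian data with $M$ parameters.*

*(i) Every sequential scheme has $L_{\alpha\beta}=\mathrm E[v_\alpha\cdot v_\beta+\Lambda_{\alpha\beta}(Q)]$. In particular, $L\succeq\mathrm E\,\Lambda(Q)$.*

*(ii) The two-stage scheme has $L\preceq\Lambda(Q_0)$.*

*(iii) For every sequential scheme of length $k$, there is a two-stage scheme of length at most $k+M$, with randomly drawn first stage, whose Fisher matrix is at least as large.*

*Proof.* For $c\in\mathbb R^M$, the number $c^\top Lc$ is the loss in the one-parameter problem with $m=\sum c_\alpha m_\alpha$ and $A=\sum c_\alpha A_\alpha$. Thus (3) gives (i).

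The vector $v$ of that problem is $\sum c_\alpha v_\alpha$, so the $M$ second-stage sums determine $v\cdot x$ for every $c$. Thus (5) gives (ii).

For (iii), run the given scheme on an independent mock dataset drawn at $\theta_0$, and take its final $Q$ as $Q_0$. By (ii), the two-stage scheme has loss at most $\mathrm E\,\Lambda(Q)$. By (i), this is at most the loss of the given scheme. ∎

No randomisation is needed for a criterion $\operatorname{tr}(WL)$ with $W\succeq0$. Let $\ell_k(W)$ be the minimum of $\operatorname{tr}W\Lambda(Q)$ over projections of rank $N-k$. For $M\le k\le N$, the best value over schemes of length $k$ lies between $\ell_k(W)$ and $\ell_{k-M}(W)$.

Similarly, let $d$ be the least codimension of a subspace on which all the quadratic forms $A_\alpha$ vanish. The shortest lossless scheme has length between $d$ and $d+M$.

## 3 The general case

We now drop Gaussianity, but assume that the pixels are independent and of finite variance. Fix one direction in parameter space, so that $\theta$ is a scalar. Each pixel model is assumed differentiable in quadratic mean, and $S=\sum_iS_i(x_i)$. Write

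$$S_i=m_ix_i+f_i(x_i),\qquad m_i=\mathrm E[x_iS_i].$$

Then $f_i$ is orthogonal to $1$ and to $x_i$, and

$$F[x]=F_{\rm lin}+\sum_i\mathrm Ef_i^2,\qquad F_{\rm lin}=|m|^2.$$

When second moments are bounded near $\theta_0$, $m_i$ is the derivative of the mean of $x_i$. In that case $m\cdot x$ is the MOPED sum and $F_{\rm lin}=\mu_{,\theta}^\top C^{-1}\mu_{,\theta}$.

Storing $m\cdot x$ and a set $\mathcal I$ of individual pixels gives, by the argument used for (5),

$$F[y]\ge F_{\rm lin}+\sum_{i\in\mathcal I}\mathrm Ef_i^2.\tag{7}$$

The question is whether a cleverer scheme could collect the remaining information from many pixels at once.

Some smoothness assumption is needed. If the raw data are integers, one sum with weights linearly independent over the rationals determines every pixel. We assume that the standardised pixel $x_i$ has density $e^{-V_i}$ on the whole real line, where

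$$V_i\in C^2(\mathbb R),\qquad V_i''\le\kappa\tag{8}$$

for some $\kappa\ge1$. Neither log-concavity nor light tails are required. Any pixel containing independent additive Gaussian noise satisfies (8), with $\kappa$ the ratio of the total variance to the Gaussian variance. This is because a Gaussian convolution is a Gaussian times a log-convex function.

Call $T\in C^2(\mathbb R)$ *$a$-admissible* for pixel $i$ if $\mathrm ET(x_i)=0$ and $|T|,|T'|,|T''|\le a$. Define

$$\delta_iT=TV_i'-T',\qquad\varepsilon_i(a)=\inf_{T\ a\text{-admissible}}\mathrm E(f_i-\delta_iT)^2.$$

Here $\delta_i$ is the operator of Stein's method (Stein 1986). The error $\varepsilon_i(a)$ is a property of a single pixel. We shall show that it tends to zero as $a\to\infty$. It vanishes for large $a$ if $f_i$ is $C^1$ with compact support.

**Theorem 3.** *For independent pixels satisfying (8), every sequential scheme of length $k<N$ obeys, for every $a>0$,*

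$$F[y]\le F_{\rm lin}+\left[\Big(\sum_i\varepsilon_i(a)\Big)^{1/2}+a\left(12\kappa(k+1)\ln\frac{2e\kappa N}{k+1}\right)^{1/2}\right]^2.\tag{9}$$

*If also $\mathrm Ee^{\lambda x_i}\le e^{\sigma^2\lambda^2/2}$ for all real $\lambda$ and all $i$, the logarithm can be replaced by a constant depending only on $\sigma$ and $\kappa$.*

The proof is in Appendix A3. The linear dependence on $k$ is the right order. For identical sub-Gaussian pixels with $f_i\ne0$ smooth and compactly supported, (7) and (9) place the best gain over $F_{\rm lin}$ between $(k-1)\mathrm Ef_1^2$ and a constant times $k$.

A spectrum has pixels of differing brightness, and the following version allows for this.

**Corollary.** *Fix $M$. Let the pixels be independent with densities $p(\,\cdot\mid\zeta_i(\theta))$, where the $\zeta_i$ are $C^1$. Suppose the values $\zeta_i(\theta_0)$ lie in a fixed compact interval, and the gradients $\nabla\zeta_i(\theta_0)$ are uniformly bounded. For $\zeta$ in a neighbourhood of that interval, assume that:*

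- *$p(x\mid\zeta)$ is positive and jointly $C^2$;*
- *its mean, variance and Fisher information are finite and continuous in $\zeta$;*
- *$-\partial_x^2\ln p$ is uniformly bounded above.*

*If $N\to\infty$ and $k=o(N)$, then, uniformly over sequential schemes of length $k$,*
$$F[y]\preceq F_{\rm lin}+o(N)\,I,\qquad(F_{\rm lin})_{\alpha\beta}=\mu_{,\alpha}^\top C^{-1}\mu_{,\beta}.$$
*The $M$ MOPED sums already have $F\succeq F_{\rm lin}$.*

The proof is in Appendix A4. Whenever $F_{\rm lin}$ is of order $N$ in every direction, MOPED is therefore asymptotically optimal among all sequential schemes of length $o(N)$.

## 4 A worked example: galaxy spectra

### 4.1 Components of unknown strength

HJL point out that real spectra contain additional features, such as emission lines. Suppose that

$$x=\mu(\theta)+\sum_{j=1}^rg_ju_j(\theta)+n$$

before whitening. The $u_j$ are templates, the strengths $g_j$ are independent standard normals, and $n$ is independent Gaussian noise with fixed positive definite covariance $C_n$. Then $C=C_n+\sum_ju_ju_j^\top$ depends on the parameters through the template shapes.

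**Proposition 1.** *Suppose the vectors $u_j$, $u_{j,\alpha}$ and $\mu_{,\alpha}$ are linearly independent at $\theta_0$. The shortest lossless sequential scheme has length exactly $r+M$. The shortest lossless fixed scheme has length exactly $r(M+1)+M$.*

The proof is in Appendix A2. With ten templates and five parameters, the counts are 15 and 65.

The optimal scheme has a simple form. First store the conditional mean strengths

$$\hat g_j=u_j^\top C^{-1}(x-\mu).$$

Then put these strengths into the fiducial spectrum and apply MOPED, with weights

$$C^{-1}\Big(\mu_{,\alpha}+\sum_j\hat g_j\,u_{j,\alpha}\Big).\tag{10}$$

### 4.2 Photon noise

HJL model photon noise as Gaussian with $C=\operatorname{diag}(\mu)$. For the logarithm of the normalisation they find information $N_{\rm photons}+N/2$ in the full spectrum, and $N_{\rm photons}+1/2$ in one sum.

In our notation, $A=I$ and $|m|^2=N_{\rm photons}$. Equation (3) gives $L\ge(N-k)/2$, so every sequential scheme has

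$$F[y]\le N_{\rm photons}+k/2.$$

Equality holds for any fixed scheme whose weights span a $k$-dimensional space containing $m$. The value found by HJL is thus the best possible for one sum. Each further sum adds exactly $1/2$ to the optimum, however the weights are updated.

### 4.3 Non-Gaussian noise

The Corollary applies to Poisson counts with Gaussian read-out noise of fixed positive variance, when the expected counts lie in a compact subset of $(0,\infty)$ and have bounded gradients. The pixel score is a conditional expectation of the Poisson score. It therefore has a locally bounded fourth moment, which gives the required continuity of the Fisher information.

It also applies to additive Student $t$ noise with $\nu>2$ degrees of freedom, a common model for outliers. At unit scale, the location information is $(\nu+1)/(\nu+3)$ and the variance is $\nu/(\nu-2)$. For $\nu=3$ this gives $F_{\rm lin}=F[x]/2$.

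Thus, if the total information is of order $N$, no sequential scheme of length $o(N)$ keeps asymptotically more than half of it. Robust estimators escape this limit by using the individual pixel values to set their weights.

## 5 Comparison with Karhunen–Loève compression

For Gaussian data, one parameter and a fixed scheme, averaging (3) over $Px$ gives

$$L=|Qm|^2+\|QAP\|^2+\tfrac12\|QAQ\|^2=|Qm|^2+\tfrac12\|A-PAP\|^2.\tag{11}$$

Let $\sigma_1\ge\sigma_2\ge\dots$ be the moduli of the eigenvalues of $A$. By the Eckart–Young theorem, every fixed scheme of length $k$ has $L\ge\frac12\sum_{j>k}\sigma_j^2$. The leading $k$ Karhunen–Loève modes of TTH, supplemented by the MOPED sum, have at most this loss.

If $A$ is semidefinite, this bound equals $\ell_k$, and updating saves at most one sum. If the spectrum of $A$ is symmetric about zero, then $\ell_k=\frac12\sum_{j>2k}\sigma_j^2$. In that case $k+1$ sequential sums do at least as well as any $2k$ fixed ones.

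With more parameters the saving can be larger, but it is limited.

**Proposition 2.** *For Gaussian data with $M$ parameters, every sequential scheme of length $k$ is matched in Fisher matrix by a randomly drawn fixed scheme of length at most $(M+1)k+M$. The factor $M+1$ cannot be reduced.*

*Proof.* By Theorem 2(iii), it suffices to match a two-stage scheme. All its weights lie in the span of the $m_\alpha$, the range of $P_0$, and the ranges of the $A_\alpha P_0$. This space is independent of the data and has dimension at most $(M+1)k+M$. Projection onto it determines every stored sum. Proposition 1, with $r\to\infty$, shows that the factor is sharp. ∎

## 6 Discussion

For Gaussian data, updating the weights changes the design problem. Fixed weights must keep almost all of the covariance derivative, through the term $\|A-PAP\|^2$. Sequential weights need only make it small on the discarded subspace. The cross terms between retained and discarded directions are then recovered by a single round of conditional MOPED, and no further iteration is worth more than $M$ sums.

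Score compression is lossless with only $M$ numbers (Alsing & Wandelt 2018). With a parameter-dependent covariance, however, those numbers are quadratic in the data, and their likelihood generally has no elementary form. Sequential sums can be lossless while keeping the explicit likelihood of Lemma 1.

For independent smooth pixels, Theorem 3 shows how little freedom updating provides. Under the assumptions of the Corollary, recovering an amount of order $N$ of the information which MOPED misses requires of order $N$ sums.

The results have several limits. Information is measured locally. The schemes which attain the bounds use $\theta_0$ as their fiducial model, although their likelihoods are exact at every $\theta$. For $M>1$ we have reduced the Gaussian problem to minimising $\operatorname{tr}W\Lambda(Q)$, but have not solved that minimisation in closed form. Theorem 3 does not cover dependent non-Gaussian pixels, and we do not know whether its logarithm is needed for heavy tails.

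## Appendix

### A1 Proof of Theorem 1

**Part (i).** Let $Q$ have rank $N-k$. By Cauchy interlacing, the $j$th largest eigenvalue of $QAQ$ on the range of $Q$ is at least $\lambda^+_{j+k}$ whenever $\lambda^+_{j+k}>0$. The same holds for $-A$. Hence $\frac12\|QAQ\|^2\ge\ell_k$ for every such $Q$, and (3) gives $L_k\ge\ell_k$.

For the upper bound, the spaces spanned by the pairs $e_j^+,e_j^-$ are mutually orthogonal and invariant under $A$. Take $j<k$. If both eigenvalues are non-zero, the direction discarded from that plane by (6) is

$$h_j=\sqrt{\lambda_j^-}\,e_j^+-\sqrt{\lambda_j^+}\,e_j^-,\qquad\text{with}\quad h_j^\top Ah_j=0.$$

If only one is non-zero, its eigenvector is retained. Thus $\frac12\|Q_0AQ_0\|^2=\ell_{k-1}$, and (5) applies. This pairing of eigenvectors is familiar from the converse of the interlacing theorem (Fan & Pall 1957) and from higher-rank numerical ranges (Choi, Kribs & Życzkowski 2006).

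**Part (ii).** Replacing $(A,m)$ by $(-A,-m)$ leaves (3) unchanged, so assume $n_+\ge n_-$. By (3), (5) and the calculation above, a lossless scheme needs at least $n_+$ sums, and $n_++1$ suffice. If $A\succeq0$ and $m\in\operatorname{range}A$, projecting onto that range is lossless and uses $n_+$ sums. It remains to prove the following claim.

*If $(A,m)$ has a lossless scheme of length $k\le n_+(A)$, then $n_+(A)=k$, $A\succeq0$ and $m\in\operatorname{range}A$.*

We use induction on $k$. For $k=0$, equation (3) forces $A=0$ and $m=0$.

For $k\ge1$, let $b$ be the first weight and put $Q_1=I-bb^\top$. Given $y_1$, the conditional loss in (3) is that of a scheme of length $k-1$ on $b^\perp$, for the pair

$$A'=Q_1AQ_1,\qquad m'(y_1)=Q_1m+y_1Q_1Ab.$$

This loss vanishes for almost every $y_1$, and interlacing gives $n_+(A')\ge k-1$. By induction, $A'\succeq0$ has rank $k-1$, and its range contains $m'(y_1)$ for almost every $y_1$. Its range therefore contains both $Q_1m$ and $Q_1Ab$.

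Choose $c\in b^\perp$ with $A'c=Q_1Ab$. Then $Q_1A(b-c)=0$. As a quadratic form, $A$ is therefore the direct sum of $A'$ and the scalar $(b-c)^\top A(b-c)$. Since $n_+(A)\ge k$, that scalar is positive.

It follows that $A\succeq0$ has rank $k$, and that its kernel is the kernel of $A'$ in $b^\perp$. This kernel is orthogonal to $Q_1m$, and hence to $m$. Thus $m\in\operatorname{range}A$. ∎

### A2 Proof of Proposition 1

Let a tilde denote multiplication by $C^{-1/2}$. Then

$$A_\alpha=\sum_j\left(\tilde u_j\tilde u_{j,\alpha}^\top+\tilde u_{j,\alpha}\tilde u_j^\top\right).$$

By (11), a fixed scheme is lossless exactly when its retained space contains every $m_\alpha$ and the range of every $A_\alpha$. By linear independence, that range is spanned by the $\tilde u_j$ and the $\tilde u_{j,\alpha}$. This gives the count $r(M+1)+M$.

If $P_0$ projects onto the span of the $\tilde u_j$, then $Q_0A_\alpha Q_0=0$. The two-stage scheme is therefore lossless, with length $r+M$. Its second-stage weights are $Q_0(m_\alpha+\sum_j\hat g_j\tilde u_{j,\alpha})$, which are equivalent to (10) once the first stage is stored.

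Conversely, take any lossless scheme of length $k$. By Theorem 2(i), for almost every outcome $QA_\alpha Q=0$ and $v_\alpha=0$ for all $\alpha$. Fix such an outcome, and let $K$ be the range of $Q$. Define

$$U(h)=(\tilde u_j\cdot h)_j,\qquad U_\alpha(h)=(\tilde u_{j,\alpha}\cdot h)_j,\qquad\Phi(h)=\big(U(h),(U_\alpha(h))_\alpha,(m_\alpha\cdot h)_\alpha\big).$$

The map $\Phi$ is onto $\mathbb R^{r(M+1)+M}$, so $\Phi(K)$ has codimension at most $k$.

Put $d=\dim U(K)$. If $h\in K$ and $U(h)=0$, the two vanishing conditions give

$$U_\alpha(h)\perp U(K),\qquad m_\alpha\cdot h=-U_\alpha(h)\cdot U(Px).$$

The images under $\Phi$ of such vectors lie in a space of dimension $(r-d)M$. Therefore $\dim\Phi(K)\le d+(r-d)M\le rM$, and $k\ge r+M$. ∎

### A3 Proof of Theorem 3

Fix $a$-admissible functions $T_i$. Write

$$V=\sum_iV_i(x_i),\quad\rho=\nabla V,\quad T=(T_i(x_i))_i,\quad D=\operatorname{diag}(T_i'),\quad G=\operatorname{diag}(V_i''),$$

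and put $\delta T=\sum_i\delta_iT_i=T\cdot\rho-\operatorname{tr}D$. Steps 1–4 prove that every scheme of length $k\ge1$ satisfies

$$\mathrm E\big(\mathrm E[\delta T\mid y]\big)^2\le12\kappa a^2k\ln(2e\kappa z),\qquad z=\max\left(1,\frac{\mathrm E|y|^2}{k}\right).\tag{A1}$$

Describing the score of a marginal by divergences of vector fields goes back to Ball, Barthe & Naor (2003). The difficulty here is that $P$ depends on the data and cannot be differentiated. We use only directions along which the relevant weights are constant.

**Step 1: integration by parts.** For a smooth compactly supported cut-off $0\le\chi\le1$,

$$\mathrm E[\chi^2V_i'^2]=\mathrm E[\chi^2V_i''+2\chi\chi'V_i'].$$

Let $\chi\uparrow1$ with $\sup|\chi'|\to0$. Condition (8) and the Cauchy–Schwarz inequality give $\mathrm EV_i'^2\le\kappa$. The same identity then bounds $\mathrm E[\chi^2(\kappa-V_i'')]$, so $V_i''$ is integrable.

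Every term below has a bounded coefficient, multiplying at most two factors $V_i'$ or one factor $V_i''$. All terms are therefore integrable.

Let $c$ be a unit vector determined by $y_1,\dots,y_t$ and orthogonal to $b_1,\dots,b_t$. Let $g$ be a $C^1$ function of $x$, which may also depend on $y_1,\dots,y_t$. If $g$, $\partial_cg$ and $g\,c\cdot\rho$ are integrable, then

$$\mathrm E[g\,c\cdot\rho\mid y_1,\dots,y_t]=\mathrm E[\partial_cg\mid y_1,\dots,y_t].\tag{A2}$$

Indeed, by Lemma 1 the conditional density is proportional to $e^{-V}$ on an affine subspace parallel to $c$. On almost every line in direction $c$, the function $ge^{-V}$ and its derivative are integrable, so the derivative integrates to zero.

Define $\xi(c)=(c\cdot T)(c\cdot\rho)-c^\top Dc$. Applying (A2) to $(c\cdot T)g$ gives

$$\mathrm E[\xi(c)g\mid y_1,\dots,y_t]=\mathrm E[(c\cdot T)\,\partial_cg\mid y_1,\dots,y_t].\tag{A3}$$

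The sum of $\xi(c)$ over any orthonormal basis is $\delta T$. Complete $b_1,\dots,b_k$ to a basis depending measurably on $y$, and apply (A3) with $g=1$ and $t=k$ to the added vectors. We obtain

$$\mathrm E[\delta T\mid y]=\mathrm E[\Xi\mid y],\qquad\Xi=\sum_{t=1}^k\xi_t,\quad\xi_t=\xi(b_t).$$

It suffices to bound $\mathrm E\Xi^2$.

**Step 2: an exact formula for $\mathrm E\Xi^2$.** Put

$$\hat T_t=b_t\cdot T,\quad\hat\rho_t=b_t\cdot\rho,\quad\hat D_{st}=b_s^\top Db_t,\quad\hat G_{st}=b_s^\top Gb_t,$$
$$J_{st}=\sum_iT_i''\,b_{si}^2\,b_{ti},\qquad Z_{st}=\hat T_t\,(\hat D_{st}\hat\rho_s-J_{st}).$$

For $s\le t$, both $b_s$ and $b_t$ are constant given $y_1,\dots,y_{t-1}$. Apply (A3) with $c=b_t$ and $g=\xi_s$. Since $\partial_{b_t}\xi_s=\hat D_{st}\hat\rho_s+\hat T_s\hat G_{st}-J_{st}$, we get

$$\mathrm E[\xi_s\xi_t]=\mathrm E[\hat T_s\hat T_t\hat G_{st}+Z_{st}]\qquad(s\le t).$$

For $s\ge t$, condition instead on $y_1,\dots,y_{s-1}$. Apply (A2) with $c=b_s$ and $g=\hat T_t\hat D_{st}$. Since $\partial_{b_s}g=\hat D_{st}^2+\hat T_tJ_{st}$, we get

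$$\mathrm EZ_{st}=\mathrm E\hat D_{st}^2\qquad(s\ge t).$$

The first relation expresses $\mathrm E\Xi^2$ through a triangular sum of the $Z_{st}$. The second lets us complete it to a full sum:

$$\mathrm E\Big[\sum_tZ_{tt}+2\sum_{s<t}Z_{st}\Big]=\mathrm E\Big[2\sum_{s,t}Z_{st}-\sum_{s,t}\hat D_{st}^2\Big].$$

The full sums depend on the weights only through $P$. Hence

$$\mathrm E\Xi^2=\mathrm E\Big[(PT)^\top G\,PT+2(PT)^\top DP\rho-2\sum_i(PT)_iT_i''P_{ii}-\|PDP\|^2\Big].\tag{A4}$$

Equation (A2), with $c=b_t$ and $g=\hat\rho_t$, gives $\mathrm E|P\rho|^2=\sum_t\mathrm E\hat G_{tt}\le\kappa k$. Also $\sum_iP_{ii}^2\le k$. Put $q^2=\mathrm E|PT|^2$. Applying Cauchy–Schwarz to (A4), and using $\kappa\ge1$, we find

$$\mathrm E\Xi^2\le\kappa q^2+4\kappa a\sqrt k\,q.\tag{A5}$$

**Step 3: the weights cannot align with $T$.** We bound $q$ by relative entropy, in the manner of Russo & Zou (2016). The sums $y$ are exact, so we first add artificial noise to keep the entropy finite; compare Neu et al. (2021).

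Let $w\sim\mathcal N(0,\kappa^{-1}I_k)$ be independent of $x$, with density $\phi$, and set $x'=x+B(y)^\top w$. For fixed $y$, the map $(x,w)\mapsto x'$ is an isometry from $H(y)\times\mathbb R^k$ onto $\mathbb R^N$. By Lemma 1, the pair $(y,x')$ has density

$$\pi(y,x')=e^{-V(x)}\phi(w).$$

Compare this with $\pi_0(y,x')=\psi(y)e^{-V(x')}$, where $\psi$ is the $\mathcal N(0,zI_k)$ density. Condition (8) gives

$$V(x')-V(x)\le\rho(x)\cdot B^\top w+\tfrac\kappa2|w|^2.$$

The quadratic term cancels against that in $\ln\phi$, leaving

$$\ln\frac\pi{\pi_0}\le\rho(x)\cdot B^\top w+\frac k2\ln(\kappa z)+\frac{|y|^2}{2z}.$$

The first term has mean zero under $\pi$. Thus $\mathrm{KL}(\pi\|\pi_0)\le\frac k2\ln(e\kappa z)$.

Under $\pi_0$, the vector $x'$ is independent of $y$. The entries of $T(x')$ are then independent, centred and bounded by $a$. Hoeffding's lemma gives

$$\mathrm E_{\pi_0}\big[e^{\eta\cdot BT(x')}\mid y\big]\le e^{a^2|\eta|^2/2}\qquad(\eta\in\mathbb R^k).$$

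Averaging over $\eta\sim\mathcal N(0,I_k/(2a^2))$ yields $\mathrm E_{\pi_0}\exp\big(|BT(x')|^2/(4a^2)\big)\le2^{k/2}$.

The Donsker–Varadhan inequality states that $\mathrm E_\pi g\le\mathrm{KL}(\pi\|\pi_0)+\ln\mathrm E_{\pi_0}e^g$. Writing $\ell=\ln(2e\kappa z)$, it gives

$$\mathrm E_\pi|BT(x')|^2\le2a^2k\ell.\tag{A6}$$

Finally, $|T(x')-T(x)|\le a|w|$ and $\mathrm E|w|^2\le k$. Therefore

$$q\le a\sqrt k\,(\sqrt{2\ell}+1).$$

**Step 4: collecting the bounds.** Substituting in (A5), and using $\ell\ge1+\ln2$, we obtain

$$\mathrm E\Xi^2\le\kappa a^2k\,(2\ell+6\sqrt{2\ell}+5)\le12\kappa a^2k\ell.$$

This proves (A1). Since $|y|\le|x|$, we always have $z\le N/k$.

For sub-Gaussian pixels, the argument for (A6) also applies with $x'$ in place of $T(x')$ and $\sigma$ in place of $a$. As $\mathrm E|Bx'|^2=\mathrm E|y|^2+k/\kappa$, it gives

$$z\le\max\{1,\ 2\sigma^2\ln(2e\kappa z)\}.$$

This bounds $z$ in terms of $\sigma$ and $\kappa$ alone.

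**Step 5: the Fisher information.** Append $m\cdot x$ to the given scheme, and call the result $y'$. It has length $k+1$, and $F[y]\le F[y']$. Put $R=\sum_if_i$. Since $m\cdot x$ is a function of $y'$ and is orthogonal to $R$,

$$F[y']=|m|^2+\mathrm E\big(\mathrm E[R\mid y']\big)^2.$$

The variables $f_i-\delta_iT_i$ are independent and centred. The triangle inequality in $L^2$ therefore gives

$$\big\|\mathrm E[R\mid y']\big\|_2\le\Big(\sum_i\mathrm E(f_i-\delta_iT_i)^2\Big)^{1/2}+\big\|\mathrm E[\delta T\mid y']\big\|_2.$$

Apply (A1) with length $k+1$, and take the infimum over the $T_i$. This proves (9) and its sub-Gaussian form. ∎

**The approximation error.** Let $f$ be $C^1$, compactly supported, and orthogonal to $1$ and $x$ under $e^{-V_i}$. Then

$$T(x)=-e^{V_i(x)}\int_{-\infty}^xf\,e^{-V_i}$$

is $C^2$ and compactly supported. It satisfies $\delta_iT=f$ and $\mathrm ET=\mathrm E[xf]=0$, so it is $a$-admissible for large $a$.

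Such functions $f$ are dense in $\{1,x\}^\perp$. This is because a dense linear subspace meets any closed subspace of finite codimension in a dense subset of the latter. Hence $\varepsilon_i(a)\to0$, as claimed in Section 3.

### A4 Proof of the Corollary

The assumptions imply differentiability in quadratic mean (van der Vaart 1998, Lemma 7.6). They also imply (8), with a common $\kappa$.

For the family indexed by $\zeta$, let $p_\zeta$ be the standardised density and $S_\zeta$ the score in the standardised variable. Define $f_\zeta$, $\delta_\zeta$ and $\varepsilon_\zeta(a)$ as in Section 3. We claim that $\varepsilon_\zeta(a)\to0$ uniformly on the compact interval.

The functions $x\sqrt{p_\zeta}$ and $S_\zeta\sqrt{p_\zeta}$ depend continuously on $\zeta$ pointwise, and their $L^2(dx)$ norms are continuous. They are therefore continuous in $L^2(dx)$, and so is $f_\zeta\sqrt{p_\zeta}$.

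Given $\eta>0$ and $\zeta$, choose a compactly supported admissible $T$ with error less than $\eta$. Fix a smooth, compactly supported, non-zero function $\varphi\ge0$. For nearby $\zeta'$, use

$$T_{\zeta'}=T-\frac{\mathrm E_{\zeta'}T}{\mathrm E_{\zeta'}\varphi}\,\varphi.$$

This has mean zero under $p_{\zeta'}$. Its $C^2$ norm is continuous in $\zeta'$. So is its error, because $(\delta_{\zeta'}T_{\zeta'})\sqrt{p_{\zeta'}}$ is jointly continuous with fixed compact support. Thus one value of $a$ gives error less than $\eta$ throughout a neighbourhood of $\zeta$. Compactness proves the claim.

Let $c>0$ bound the gradients of the $\zeta_i$. Along any unit direction in parameter space, $f_i=c_if_{\zeta_i}$ with $|c_i|\le c$. Hence

$$\sum_i\varepsilon_i(ca)\le c^2N\sup_\zeta\varepsilon_\zeta(a).$$

Insert this in (9), with $ca$ in place of $a$, and divide by $N$. Let $N\to\infty$ with $k=o(N)$, and then let $a\to\infty$. The resulting bound is uniform over schemes and directions, which gives the matrix inequality.

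The MOPED sums determine $m\cdot x$ in every direction. The last assertion therefore follows from (7) with $\mathcal I$ empty. ∎
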